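\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{A Single Quasi-Identity and All Optimal \\ Hybrid Bases for BCH-Algebras}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We determine all shortest sets of equations that define BCH-algebras together with the standard antisymmetry quasi-identity. Ramani and Kumar showed by computer that one particular equation of 14 symbols suffices and that no shorter equation does. We prove that, up to renaming variables and exchanging sides, exactly three equations of at most 14 symbols suffice: theirs and two new ones. The only other set of nontrivial equations of total length at most 14 that suffices is the standard pair. We also lower the number of axioms from two to one, by showing that a single quasi-identity of 28 symbols defines BCH-algebras. More generally, every class of BCH-algebras given by finitely many quasi-identities is defined by one quasi-identity, and every class of BCH-algebras given by finitely many equations is defined by one equation together with antisymmetry. This covers BCI- and BCK-algebras. No proof relies on a computer.
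\end{abstract}

\section{Introduction}
One can ask of any finitely axiomatized class of algebras how few axioms it needs and how short they can be. Higman and Neumann \cite{HN} defined groups by one law, and Tarski and Green determined the least number of equations needed for finitely based theories of groups and rings \cite{McN}. Bounds on length usually come from proof search and countermodel search, as in the work of McCune et al.\ on Boolean algebra \cite{McC}. Closer to our subject, the variety of commutative BCK-algebras has short bases with two equations but no basis with one; see \cite{AKV}.

BCH-algebras, due to Hu and Li \cite{HL}, are usually defined by two equations and an antisymmetry quasi-identity. They have no purely equational basis, since otherwise BCK-algebras would form a variety, contrary to Wro\'nski's theorem \cite{W}. Ramani and Kumar \cite{RK} therefore studied \emph{hybrid} bases, which consist of antisymmetry and equations. They replaced the two standard equations by one equation (G) of 14 symbols, with a key step supplied by Prover9, and they excluded shorter equations by an enumeration using Mace4. This is the closest earlier work that we know. It does not decide which other equations attain the minimum, or whether two axioms are needed at all.

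We settle both questions. Theorem~\ref{thm:equiv} gives two further 14-symbol equations and a basis consisting of a single quasi-identity. Its proof includes a complete derivation for (G). Theorem~\ref{thm:class} shows that these three equations and the standard pair give all hybrid bases whose equations are nontrivial and have total length at most 14. In particular, it contains the lower bound of \cite{RK}, with six countermodels in place of the enumeration. Theorem~\ref{thm:sub} extends the single axiom to all subclasses given by finitely many quasi-identities, and the two-axiom hybrid basis to all subclasses given by finitely many equations.

\section{Background and Notation}
All algebras have one binary operation, written as juxtaposition, and one constant $0$. Products associate to the left. We write $x'$ for $x0$, and the prime binds most tightly, so that $xz'y$ means $(x(z0))y$. An algebra is a \emph{BCH-algebra} if it satisfies:
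\begin{itemize}[leftmargin=4em]
    \item[\textbf{(B1)}] $xx = 0$
    \item[\textbf{(B2)}] $xy = 0$ and $yx = 0$ imply $x = y$
    \item[\textbf{(B3)}] $(xy)z = (xz)y$
\end{itemize}
A \emph{BCH-identity} is an equation true in all BCH-algebras. A \emph{hybrid basis} is a set of equations together with (B2) whose models are exactly the BCH-algebras. We consider three equations, of which the first is from \cite{RK}:
\begin{itemize}[leftmargin=4em]
    \item[\textbf{(G)}] $((xy)z)((x(z0))y) = 0$
    \item[\textbf{(H1)}] $((xy)((x(z0))y))z = 0$
    \item[\textbf{(H2)}] $((xy)((xz)(y0)))z = 0$
\end{itemize}
The proposed single axiom is:
\begin{itemize}[leftmargin=4em]
    \item[\textbf{(S)}] $uv = uu$ and $vu = vv$ imply $u = (v0)\bigl(((xy)z)((xz)y)\bigr)$
\end{itemize}

A \emph{leaf} is an occurrence of a variable or of $0$. As in \cite{RK}, the \emph{length} of an equation counts its leaves and products, so an equation with $L$ leaves has length $2L-2$. The length of a quasi-identity is the sum of the lengths of its equations. Thus (G), (H1) and (H2) have length 14, and (S) has length $6+6+16=28$. An equation is \emph{nontrivial} if its sides are different terms.

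Two terms recur throughout:
\[ C = xyz(xzy), \qquad D = xy(xzy)z. \]
We write $x \le y$ for $xy=0$. This relation is not assumed to be reflexive or transitive. The instances of our three equations then read
\[ G(x,y,z):\ xyz \le xz'y, \qquad H_1(x,y,z):\ xy(xz'y) \le z, \qquad H_2(x,y,z):\ xy(xzy') \le z. \]
Finally, put $N=\{n : n'=0\}=\{n : n\le 0\}$. Under (B2), an element $n\in N$ with $0\le n$ equals $0$. Note that $0\in N$ means $00=0$.

\section{Proof of Axiomatic Equivalence}

\begin{theorem}\label{thm:equiv}
Each of the systems $\{G,B2\}$, $\{H1,B2\}$, $\{H2,B2\}$ and $\{S\}$ defines exactly the class of BCH-algebras.
\end{theorem}

The statement about $\{G,B2\}$ is Theorem 1 of \cite{RK}. Section 3.1 checks that the proposed axioms hold in BCH-algebras. Sections 3.2 and 3.3 prove the converses.

\subsection{Direction 1: Standard Basis implies the Proposed Axioms}
The following fact is well known; see for instance \cite[Lemma 4]{RK}.

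\begin{lemma}\label{lem:unit}
Every BCH-algebra satisfies $x'=x$.
\end{lemma}
\begin{proof}
We have $x'x=xx0=0$. For $a=xx'$ we have $a0=x'x'=0$, and hence $0a=a0a=aa0=0$. Now (B2) gives first $a=0$ and then $x'=x$.
\end{proof}

\begin{proof}[Proof of (G), (H1), (H2) and (S)]
By (B3) and (B1), $D=C=0$. Lemma~\ref{lem:unit} turns (G) into $C=0$, and it turns (H1) and (H2) into $D=0$. The premises of (S) give $u=v$ by (B1) and (B2), and $v'C=v$.
\end{proof}

\subsection{Direction 2: Hybrid Systems imply the Standard Basis}
Throughout this subsection we assume (B2). The first lemma reduces the task to proving $x'=x$.

\begin{lemma}\label{lem:finish}
If $x'=x$ holds and one of the identities $C=0$, $D=0$ holds, then the algebra is a BCH-algebra.
\end{lemma}
\begin{proof}
Suppose that $D=0$ holds. If $xzy=0$, then $xyz=xy(xzy)z=0$. So the last two factors of a vanishing triple product may be exchanged. Applying this to the triple product $(xy)(xzy)z=0$ gives $C=0$.

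Suppose that $C=0$ holds. Taking $y=z=0$ gives (B1). Moreover $xyz\le xzy$ and, symmetrically, $xzy\le xyz$. This gives (B3).
\end{proof}

\begin{lemma}\label{lem:G}
Axiom (G) implies $x'=x$.
\end{lemma}
\begin{proof}
When one side of $G(x,y,z)$ vanishes, we obtain the rules
\begin{align}
xy\le z &\ \Longrightarrow\ 0\le xz'y, \label{g1}\\
xz'\le y &\ \Longrightarrow\ xyz\in N. \label{g2}
\end{align}
We first show that $N=\{0\}$. By $G(0,0,0'')$ there are $p,q$ with $p0''\le q$. By \eqref{g2}, the element $a=pq$ satisfies $a0'\le 0$. By \eqref{g2} again, $m=a''$ lies in $N$.

Let $n\in N$. The instance $G(a,0,n)$ says that $a'n\le m$, so \eqref{g1} gives $0\le a'm'n=mn$. The instance $G(a',0,n)$ says that $mn\le a'''=0$. Hence $mn=0$ for every $n\in N$. In particular $a'0=m\le m$, so \eqref{g1} gives $0\le a'm'0=0$. Thus $00=0$. Now $G(m,0,n)$ says that $0n\le 0$, and $G(m,n,0)$ says that $0\le 0n$. Therefore $0n=0$, and so $n=0$.

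Since $N=\{0\}$, the cases $z=0$ and $y=0$ of \eqref{g2} give
\begin{align}
x'\le y &\ \Longrightarrow\ x\le y, \label{g3}\\
x\le z' &\ \Longrightarrow\ x'\le z. \label{g4}
\end{align}
The instance $G(x,0,0)$ is $x''\le x''$, and two uses of \eqref{g3} give $x\le x''$. Applying \eqref{g4}, \eqref{g3} and \eqref{g4} in turn yields $x'\le x'$, $x\le x'$ and $x'\le x$. Hence $x'=x$.
\end{proof}

For (H1) we record which instances are used, because Section 5 depends on this.

\begin{lemma}\label{lem:H1}
Suppose that $H_1(x,0,z)$ holds for all $x,z$.
\begin{enumerate}[label=(\roman*)]
\item Then $N=\{0\}$.
\item If also $H_1(x,y',z)$ holds for all $x,y,z$, then $x'=x$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The hypothesis reads $x'(xz')'\le z$. In particular, there is an element $a\le 0'$. Then $H_1(a,0,0)$ gives $(a'0')'=0$, and so $H_1(a',0,0)$ gives $a'''\le 0$. Thus $b=a''$ satisfies $b''=0$, and $N$ contains $b'$. For any $n\in N$, the left side of $H_1(b,0,n)$ is $b'b''=b'0=0$. Hence $0\le n$, and $n=0$.

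(ii) By (i), the instance $H_1(x,y',0)$ gives $xy'\le x'y'$. Taking $y=0$ shows that $x'\le x''$. We also have
\begin{align}
x'\le y' &\ \Longrightarrow\ x\le y', \label{h1}\\
x\le z' &\ \Longrightarrow\ x''\le z. \label{h2}
\end{align}
Here \eqref{h1} follows from $xy'\le x'y'$ and (i), while \eqref{h2} follows from $H_1(x,0,z)$. From $x'\le x''$ we get $x\le x''$ by \eqref{h1}, and then $x''\le x'$ by \eqref{h2}. So $x''=x'$, and therefore $x\le x'$. A last use of \eqref{h2} gives $x'=x''\le x$.
\end{proof}

\begin{lemma}\label{lem:H2}
Axiom (H2) implies $x'=x$.
\end{lemma}
\begin{proof}
Directly from (H2) we have
\begin{gather}
xy(x'y')\in N, \label{k1}\\
xz\le y' \ \Longrightarrow\ (xy)'\le z. \label{k2}
\end{gather}
By \eqref{k1} there is some $n\in N$, and by (H2) there is some $a\le n$. Taking $(x,y)=(a,n)$ in \eqref{k1} shows that $m=0a''$ lies in $N$. Taking $(x,y)=(n,a')$ shows that $bm\in N$, where $b=na'$. Thus $bm\le m'$, and \eqref{k2} gives $0=(bm)'\le m$. Hence $m=0$, and so $00=0$. The case $y=0$ of \eqref{k2} now gives
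\begin{equation}
x\le z \ \Longrightarrow\ x''\le z. \label{k3}
\end{equation}

Let $n\in N$ be arbitrary. Since $00\le n'$, rule \eqref{k2} gives $(0n)''=0$. So $k=(0n)'$ lies in $N$, and the same argument gives $(0k)''=0$. The instance $H_2(0,0,n)$ says that $0k\le n$. By \eqref{k3}, $0=(0k)''\le n$. This proves that $N=\{0\}$.

Now \eqref{k1} says that $xy\le x'y'$. In particular $x0\le (x')'$, so \eqref{k2} gives $(xx')'\le 0$, that is, $x\le x'$. By \eqref{k3}, $x''x'=0$. Finally $x'x\le x''x'=0$, so $x'\le x$.
\end{proof}

Lemmas~\ref{lem:finish}--\ref{lem:H2} prove Theorem~\ref{thm:equiv} for the three hybrid systems.

\subsection{Direction 2, continued: Axiom (S) implies the Standard Basis}
Here we assume only (S).

\begin{proof}[Proof of (B1), (B2) and (B3)]
Let $V$ be the set of values of the term $C$. The premises of (S) hold when $u=v$, so
\begin{equation}
u'c=u \qquad\text{for all $u$ and all $c\in V$.} \label{s1}
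\end{equation}
Consequently (S) gives
\begin{equation}
uv=uu \text{ and } vu=vv \ \Longrightarrow\ u=v. \label{s2}
\end{equation}
Fix $c\in V$. For every $a$ we have $a''cc=a'c=a$ by \eqref{s1}. So the value of $C$ at $(x,y,z)=(a'',c,c)$ is $aa$, and every square lies in $V$.

In particular $00\in V$, and \eqref{s1} with $u=0$ gives $(00)(00)=0$. So $0$ is itself a square, whence $0\in V$ and $u''=u$ for all $u$. It follows that
\[ xc=x''c=x0 \qquad\text{for all $x$ and all $c\in V$.} \]
Thus $c0=cc$ and $0c=00$, and \eqref{s2} gives $c=0$. We have shown that $V=\{0\}$. This yields both $C=0$ and (B1). With (B1), rule \eqref{s2} is (B2). Finally, $C=0$ gives $xyz\le xzy$ and $xzy\le xyz$, so (B3) holds.
\end{proof}

\section{Proof of Strict Minimality and Classification}

\begin{theorem}\label{thm:class}
Let $\Sigma$ be a set of nontrivial equations of total length at most $14$. Then $\Sigma\cup\{B2\}$ defines the class of BCH-algebras if and only if, up to renaming variables and exchanging the sides of equations, $\Sigma$ is one of
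\[ \{G\},\qquad \{H1\},\qquad \{H2\},\qquad \{B1,B3\}. \]
\end{theorem}

Sufficiency follows from Theorem~\ref{thm:equiv}. For necessity we construct six algebras that satisfy (B2) but are not BCH-algebras. Each of them must violate a member of $\Sigma$.

\subsection{Five Finite Countermodels}
Call a leaf of a term \emph{positive} or \emph{negative} according as the path from the root to it takes an even or an odd number of right branches. In the BCH-algebra $(\mathbb Z,-,0)$, a term evaluates to the signed sum of its leaves. So in a BCH-identity each variable has the same signed count on both sides. In particular, \emph{each variable occurs an even number of times}.

\begin{lemma}\label{lem:finite}
There are algebras $M_1,\dots,M_5$ that satisfy (B2), are not BCH-algebras, and have the following properties.
\begin{enumerate}
\item $M_1$ satisfies every BCH-identity with at most two variables.
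\item $M_2$ satisfies every BCH-identity in which $0$ has the same signed count on both sides.
\item $M_3$ satisfies every equation whose sides have the same leftmost leaf.
\item $M_4$ satisfies every BCH-identity in which neither side is a variable and each variable occurs only as a left factor or only as a right factor.
\item $M_5$ satisfies $xyz(xzy')=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $M_1$ be the classical Steiner loop of order 10. Its elements are the points of $\mathbb F_3^2$ and a new element $0$. Put $x0=0x=x$ and $xx=0$, and put $pq=-p-q$ for distinct points $p,q$. Then $xy=0$ only when $x=y$. Any two elements lie in a Klein four-group, which is a BCH-algebra. For noncollinear points, $pqr=p+q-r$ differs from $prq=p+r-q$, so (B3) fails.

2. Let $M_2$ be $\mathbb Z_3$ with $xy=x-y$ and with the constant interpreted as $1$. The premises of (B2) never hold together, and (B1) fails. Terms again evaluate to signed sums, which gives the claim.

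3. Let $M_3$ be $\{0,1\}$ with $xy=x$. Then (B2) holds, (B1) fails, and every term evaluates to its leftmost leaf.

4. The set $\{0,1\}$ with $xy=\max(x-y,0)$ is a BCH-algebra. Obtain $M_4$ by adjoining an element $a$ that acts as $1$ when it is a left factor and as $0$ when it is a right factor. The products $1\cdot 0$, $a\cdot 0$ and $1\cdot a$ all equal $1$, so (B2) holds. Since $aa=1$, (B1) fails. In an identity of the stated kind, a variable with value $a$ can be given the value $1$ or $0$ without changing the value of either side. So the identity holds in $M_4$.

5. Let $M_5$ be $\mathbb Z_3$ with $xy=y+1$ and the usual $0$. The premises of (B2) force $x=y=2$, and (B1) fails. We have $y'=1$, so $xzy'=2$ and $xyz(xzy')=0$.
\end{proof}

\subsection{A Countermodel Built from Terms}
The sixth algebra violates (B3) but satisfies most short BCH-identities. Call a term \emph{pure} if it does not contain $0$. Call a pure term \emph{void} if it can be written as $pt_1\cdots t_n$ so that, for some terms $u$ and $v$, one of the patterns
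\begin{equation}
(p),\qquad (u,\,pu),\qquad (pu,\,u),\qquad (puv,\,u,\,v),\qquad (puv,\,v,\,u) \label{patterns}
\end{equation}
is a subsequence of $(t_1,\dots,t_n)$. The term $p$ need not be a variable, and the subsequence need not be consecutive. If $s$ is void, then so is $st$ for every pure $t$.

Let $W$ consist of $0$ and all pure terms that are not void. Define $s*0=s$ and $0*s=0$. For nonzero $s$ and $t$, let $s*t$ be $0$ if $st$ is void, and the term $st$ otherwise. Thus a product $s*t_1*\cdots*t_n$ of nonzero elements is $0$ if the term $st_1\cdots t_n$ is void, and is that term otherwise.

\begin{lemma}\label{lem:W}
The algebra $W$ satisfies (B2) and violates (B3). Moreover, for all elements of $W$:
\begin{enumerate}[label=(\alph*)]
\item $p*t_1*\cdots*t_n=0$ whenever some $t_i$ equals $p$, or $t_i=p*t_j$ for some $i\neq j$;
\item if $w=p*u*v$, then $p*w*u*v=0$ and $p*w*v*u=0$.
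\end{enumerate}
\end{lemma}
\begin{proof}
Every void term has a repeated variable. So $xyz$ and $xzy$ are distinct elements of $W$, and (B3) fails.

Let $s$ and $t$ be nonzero with $s*t=0$, and write $st=pt_1\cdots t_n$ with a pattern as in \eqref{patterns}. Since $s$ is not void, the pattern ends at $t_n=t$. For the first two patterns, $t$ arises from $s=pt_1\cdots t_{n-1}$ by deleting some of the $t_i$, possibly none. For the other three, $t$ is a proper subterm of $s$. So either $t=s$ or $t$ has fewer leaves than $s$. Together with $s*0=s$, this proves (B2).

Next we prove the exchange rule
\begin{equation}
s*t*r=0 \ \Longrightarrow\ s*r*t=0. \label{exch}
\end{equation}
It is clear if one of $s,t,r$ is $0$. Otherwise write the void term $str$ as $pt_1\cdots t_n$ with a pattern. If $n=1$, then $r=p=st$, and $srt=s(st)t$ is void by the third pattern. If $n\ge2$, then exchanging $t_{n-1}$ and $t_n$ either preserves the pattern or exchanges its last two entries. The list \eqref{patterns} is closed under that exchange, so $srt$ is void.

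(a) We may assume $p\ne0$, and factors $t_k=0$ may be omitted from the product. If $t_i=p$, the first pattern applies. Suppose that $t_i=p*u$, where $u=t_j$. If $u=0$, then $t_i=p$. If $u$ and $p*u$ are both nonzero, the second or third pattern applies. There remains the case $p*u=0$. By \eqref{exch}, $s*u=0$ implies $s*t*u=0$ for every $t$. By induction $p*t_1*\cdots*t_{j-1}*u=0$, so the whole product is $0$.

(b) If $w=0$, the claim follows from \eqref{exch}. If $u=0$ or $v=0$, it follows from (a). Otherwise $w$ is the term $puv$, and the last two patterns apply.
\end{proof}

\subsection{Short Identities that Fail in $W$}
To recognize BCH-identities we use a similar construction that does satisfy (B3). Every pure term has a unique form $ht_1\cdots t_n$ with $n\ge 0$, where the \emph{head} $h$ is a variable. We call the $t_i$ its \emph{arguments}. Define $s\equiv t$ recursively to mean that $s$ and $t$ have the same head and that their arguments agree up to order and $\equiv$. Call $ht_1\cdots t_n$ \emph{critical} if
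\begin{equation}
t_i\equiv ht_{j_1}\cdots t_{j_k} \label{crit}
\end{equation}
for some $k\ge0$ and distinct indices $i,j_1,\dots,j_k$. This property is invariant under $\equiv$ and is preserved by appending arguments.

Let $F$ consist of $0$ and the $\equiv$-classes $[s]$ of noncritical pure terms. Put $a0=a$ and $0a=0$ for all $a\in F$. Let $[s][t]$ be $0$ if $st$ is critical, and $[st]$ otherwise.

\begin{lemma}\label{lem:F}
$F$ is a BCH-algebra.
\end{lemma}
\begin{proof}
The term $ss$ is critical, which gives (B1). The product $[s][t][r]$ is $0$ if $str$ is critical and is $[str]$ otherwise. This is symmetric in $t$ and $r$, and (B3) is clear when a factor is $0$. For (B2), suppose that $s$ is noncritical and $st$ is critical. Then the last argument $t$ takes part in \eqref{crit}. If it is $t_i$, then either $t\equiv s$ or $t$ has fewer leaves than $s$. If it is one of the $t_{j_l}$, then it has fewer leaves than the argument $t_i$ of $s$. Together with $a0=a$, this gives (B2).
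\end{proof}

A \emph{reduction step} replaces a subterm $s0$ by $s$, or a subterm $0s$ by $0$, or a minimal critical subterm by $0$. Here \emph{minimal} means that no proper subterm is critical. Each step lowers the number of leaves and creates no occurrence of a variable. To \emph{reduce} an equation is to apply such steps to both sides, in any order, for as long as possible.

\begin{lemma}\label{lem:shape}
Let $\varepsilon$ be a BCH-identity with at most three variables, each occurring at most twice. Suppose that $\varepsilon$ fails in $W$, and reduce it. Then, up to renaming variables, one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item The reduced equation is (B3), and the sides of $\varepsilon$ have the same leftmost leaf.
\item At some stage of the reduction, $C$ or $D$ is a subterm of one side.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that (B) fails. We claim that every step of the reduction is valid in $W$. This is clear for the first two kinds of step. Consider a critical subterm as in \eqref{crit}. Every leaf of $ht_{j_1}\cdots t_{j_k}$ is repeated in $t_i$. So these leaves are distinct variables, there are at most three of them, and $k\le2$.

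If $k=0$, then $t_i=h$. If $k=1$, then $t_{j_1}$ has at most two leaves, so $t_i$ is literally $ht_{j_1}$. In both cases the subterm vanishes identically in $W$ by Lemma~\ref{lem:W}(a).

If $k=2$, we may rename the variables so that the head is $x$ and the arguments are $y$, $z$ and $w=xzy$. There are six orders. The terms $xwzy$ and $xwyz$ vanish in $W$ by Lemma~\ref{lem:W}(b). The terms $xzwy$ and $xzyw$ vanish by Lemma~\ref{lem:W}(a), with $p=xz$ and $p=w$ respectively. The remaining terms are $xyzw=C$ and $xywz=D$, which are excluded. This proves the claim, so the reduced equation also fails in $W$.

Now evaluate in $F$, sending each variable to its class. A pure term with no critical subterm evaluates to its own class, and a minimal critical term evaluates to $0$. Hence reduction preserves values. Each reduced side is $0$ or a pure term with no critical subterm. By Lemma~\ref{lem:F}, the reduced sides are both $0$ or are $\equiv$-equivalent pure terms. They are different terms, because the reduced equation fails in $W$. Equivalent terms have the same leaves, so each side has at most three leaves, all distinct. The only possibility is $xyz=xzy$.

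Finally, a nonzero product in $F$ has the same head as its left factor. So both sides of $\varepsilon$ have leftmost leaf $x$.
\end{proof}

\subsection{Elimination of the Remaining Candidates}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Suppose that $\Sigma\cup\{B2\}$ defines BCH-algebras. Every member of $\Sigma$ is then a nontrivial BCH-identity, and so has length at least 4. Some $\varepsilon\in\Sigma$ fails in $M_1$. It has at least three variables, each occurring an even number of times, so its length is at least 10. Hence either $\Sigma=\{\varepsilon,\delta\}$ with lengths 10 and 4, or $\Sigma=\{\varepsilon\}$.

\medskip\noindent\textbf{Two equations.}
By parity, the leaves of $\delta$ are $x,x,0$ or $0,0,0$. Since $0x=x$ fails in $\mathbb Z$, the equation $\delta$ is one of $xx=0$, $x0=x$ and $00=0$. All three hold in $W$, so $\varepsilon$ fails in $W$.

The leaves of $\varepsilon$ are $x,x,y,y,z,z$. Neither side contains all six, so alternative (A) of Lemma~\ref{lem:shape} holds. As (B3) also has six leaves, no reduction step took place, and $\varepsilon$ is (B3). The algebra $M_3$ satisfies (B3), $x0=x$ and $00=0$. Therefore $\delta$ is (B1).

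\medskip\noindent\textbf{One equation.}
Now $\varepsilon$ has at most eight leaves and fails in all six countermodels. Since it fails in $M_2$, it contains $0$. So its leaves are $x,x,y,y,z,z$ and one or two zeros. Lemma~\ref{lem:shape} applies, and $M_3$ excludes (A). Thus some $T\in\{C,D\}$ appears during the reduction of one side, which we call $U$.

The side $U$ contains all six variable leaves. So the other side is $0$ or $00$, and $U$ contains at most one zero. No variable can be erased before $T$ appears, so the only possible earlier step on $U$ is one replacement of $s0$ by $s$. Therefore $U$ is $T$, or $0T$, or the result of replacing one subterm occurrence $s$ of $T$ by $s0$. The last case includes $s=T$.

In $T$, the variable $x$ occurs only as a left factor, while $y$ and $z$ occur only as right factors. The same is true in $U$ unless we are in the last case and $s$ is an occurrence of $y$ or $z$. Since $\varepsilon$ fails in $M_4$, this must be the situation. In particular the other side is $0$.

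The inserted zero has the sign opposite to that of $s$. If $s$ were negative, then $0$ would have signed count $1$ on both sides, and $\varepsilon$ would hold in $M_2$. So $s$ is positive. In both $C$ and $D$, the positive occurrences of $y$ and $z$ are those in the factor $xzy$. Four equations remain:
\[ xyz(xz'y)=0,\qquad xyz(xzy')=0,\qquad xy(xz'y)z=0,\qquad xy(xzy')z=0. \]
The second holds in $M_5$. The other three are (G), (H1) and (H2).
\end{proof}

\section{Extension to Subclasses}

\begin{theorem}\label{thm:sub}
Let $\mathcal K$ be the class of all BCH-algebras that satisfy a given finite set $\Gamma$ of quasi-identities.
\begin{enumerate}[label=(\roman*)]
\item Among all algebras of type $(2,0)$, the class $\mathcal K$ is defined by a single quasi-identity.
\item If $\Gamma$ consists of equations, then $\mathcal K$ is defined by one equation together with (B2).
\end{enumerate}
\end{theorem}

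The general idea of placing extra laws inside a base axiom, in a position where they can first be cancelled, is familiar from single axioms for varieties of groups \cite{HN,McN}. The next lemma is a routine use of it. For a term $t$, let $t^\circ$ be the result of replacing every variable by $0$. Note that $t^\circ=0$ in any algebra with $00=0$.

\begin{lemma}\label{lem:merge}
Within BCH-algebras, $\Gamma$ is equivalent to one quasi-identity of the form
\[ p_1=0,\ \dots,\ p_m=0 \ \Longrightarrow\ r=0. \]
If $\Gamma$ consists of equations, we can take $m=0$.
\end{lemma}
\begin{proof}
An equation $s=t$ is equivalent to the pair $st=0$, $ts=0$. So we may write $\Gamma$ as a list of implications $P_i\Rightarrow r_i=0$, for $1\le i\le k$, in pairwise disjoint sets of variables. Here each $P_i$ is a finite, possibly empty, set of equations of the form $p=0$. Take the union of the $P_i$ as premises, and put $r=w(wr_1\cdots r_k)$ with a new variable $w$. The resulting quasi-identity follows from $\Gamma$.

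Conversely, take an assignment that satisfies $P_i$. Give the variables of the other implications the value $0$, and give $w$ the value of $r_i$. Then all premises hold, and $0=r=r_i(r_ir_i)=r_i$.
\end{proof}

Fix such terms $p_1,\dots,p_m,r$. Choose their variables to be different from $u,v,x,y,z$, and call them the \emph{auxiliary} variables.

\begin{proof}[Proof of Theorem~\ref{thm:sub}(i)]
Consider the quasi-identity with premises
\[ p_j=p_j^\circ\quad(1\le j\le m),\qquad (uv)r^\circ=(uu)r,\qquad (vu)r=(vv)r^\circ \]
and conclusion $u=v'C$. In a member of $\mathcal K$, the first $m$ premises give $r=0$. The last two then give $uv=vu=0$, so the conclusion holds.

Conversely, suppose that an algebra satisfies this quasi-identity. When all auxiliary variables equal $0$, its premises follow from $uv=uu$ and $vu=vv$. So (S) holds, and the algebra is a BCH-algebra by Theorem~\ref{thm:equiv}.

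Now take an assignment with all $p_j=0$, and let $\rho$ be the value of $r$. Put $u=0$ and $v=\rho$. The last two premises become $(0\rho)0=(00)\rho$ and $(\rho0)\rho=(\rho\rho)0$, and both are true. The conclusion gives $\rho=0$, so the algebra lies in $\mathcal K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}(ii)]
Here $m=0$. Consider the equation
\begin{equation}
\bigl((x(yr))\,((xz')(yr^\circ))\bigr)\,z=0. \label{Hr}
\end{equation}
It holds in $\mathcal K$, where it reduces to (H1).

Conversely, assume \eqref{Hr} and (B2), and let $e$ be the value of $r^\circ$. Setting the auxiliary variables to $0$ gives $H_1(x,ye,z)$ for all $x,y,z$. The case $z=e$ provides an element $a$ with $ae=0$. Taking $y=a$, we get $H_1(x,0,z)$ for all $x,z$. By Lemma~\ref{lem:H1}(i), $00=0$, and hence $e=0$. So $H_1(x,y',z)$ holds for all $x,y,z$, and Lemma~\ref{lem:H1}(ii) gives $x'=x$. Then $D=0$ holds, and the algebra is a BCH-algebra by Lemma~\ref{lem:finish}.

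Finally, let $\rho$ be any value of $r$. With $x=y=\rho$ and $z=0$, the left side of \eqref{Hr} equals $\rho(\rho\rho)(\rho\rho)0=\rho$. Hence $\rho=0$.
\end{proof}

BCI-algebras are the BCH-algebras that satisfy $(xy)(xz)(zy)=0$, and BCK-algebras are the BCI-algebras that satisfy $0x=0$. Both parts of Theorem~\ref{thm:sub} therefore apply to these classes. They also apply to commutative BCK-algebras, which are thus defined by one quasi-identity although no single equation defines them.

\section{Conclusion}
With the standard quasi-identity fixed, the equational part of a basis for BCH-algebras needs 14 symbols. Up to renaming variables and exchanging sides, exactly four sets of equations attain this bound, and three of them are single equations. If the quasi-identity may be changed, one axiom is enough, both for BCH-algebras and for every subclass given by finitely many quasi-identities.

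Axiom (S) minimizes the number of axioms, but it has 28 symbols, whereas each optimal hybrid basis has 24 once (B2) is counted. We have not determined whether a shorter single axiom exists, or whether a basis that avoids (B2) can have fewer than 24 symbols in total. We also make no claim about the optimal length of the axioms in Theorem~\ref{thm:sub}.

\section{Data and Code Availability}
No data or code were used. All derivations and countermodels are given in the text.

\end{document}
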